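# Deep learning in high dimension: noise-uniform ReLU neural network expression for Bayesian inversion of the diffusion equation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove expression rate bounds for deep ReLU networks in the Bayesian inversion of the affine-parametric diffusion equation, with countably many parameters and finitely many linear observations. All constants are independent of the noise covariance, and nothing is assumed about the shape of the posterior. Posterior expectations and finite-dimensional marginal densities are emulated at an exponential rate by networks that take the data and the covariance as inputs. For $p$-summable input expansions, the full posterior is emulated in a Wasserstein-type distance at every rate below $1/p-1/2$. These bounds hold in the mean over the data, and for every single datum after division by its evidence. In the Hellinger distance, noise-robust emulation of the full posterior density is shown to be impossible.

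The results rest on a smoothing property of the forward model. The Hessian of every nonzero observable is noncompact, and in consequence the noise-free observations have a Gevrey density on the whole data space. The Gevrey exponent we obtain cannot be improved in general.

**Keywords:** Bayesian inverse problems, small noise limit, deep networks, Gevrey regularity, uncertainty quantification

**MSC 2020:** 62F15, 65N21, 41A25, 60E10, 68T07

## 1 Introduction

Bayesian inversion of partial differential equations (PDEs) leads to probability measures on infinite-dimensional parameter spaces [16]. Their approximation meets two obstacles. The first is the number of parameters. It is overcome by holomorphy of the forward map, which yields dimension-independent rates for polynomials [12], transport maps [19] and deep neural networks (DNNs) [9]. The second is concentration. As the covariance $\Gamma$ of the observation noise tends to zero, the posterior becomes singular with respect to the prior, and the constants in these results are no longer controlled.

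Opschoor, Schwab and Zech [9] proposed that DNNs can overcome both obstacles. For fixed $\Gamma$, they obtained the rate $1/p-1$, up to logarithms, for the posterior density in the Hellinger distance. Separately, they obtained noise-robust bounds for finitely many parameters and posteriors that concentrate at a nondegenerate point. Concentration along submanifolds was left open in [9, Section 7].

This open case is the typical one. Finitely many observations cannot determine countably many parameters. The posterior concentrates near a level set of the forward map, which is infinite-dimensional and may be disconnected or singular. We resolve the question for the principal model problem of [9], the diffusion equation, on convex or smooth domains and with Fourier- or wavelet-type priors.

### 1.1 Recent mathematical results on concentrating posteriors

Noise-robust quadrature was developed in [10, 11] in the regime of the Laplace approximation. The growing sensitivity of concentrated posteriors to perturbations is discussed in [15]. Approximation by measures that differ from a reference measure through finitely many features is studied in [1].

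For the map from $K$ observations to a posterior expectation, Herrmann, Schwab and Zech [6] proved the rate $\exp(-cN^{1/(K+1)})$ in the network size $N$. There the smoothness of this map is supplied by the Gaussian noise, and the bound depends on $\Gamma$.

A bound that survives $\Gamma\to0$ must draw its smoothness from the law of the noise-free observations. Gilbert, Kuo and Srikumar [5] obtain such smoothness for a scalar output of an elliptic PDE, using a Gaussian parameter in which the output is monotone. They point out that their method does not extend to affine coefficients with uniform parameters. Herry, Malicet and Poly [7] derive smoothness of laws from the spectrum of a Hessian, in particular for quadratic forms in independent variables. Theirs is the closest antecedent of our approach.

We also use three classical ideas. The high-frequency form of the Hessian is familiar from small-amplitude homogenization [17]. Deforming a contour along the gradient of the phase is standard in analytic microlocal analysis [14]. The integration by parts behind Lemma 5.2 is that of Malliavin calculus [8].

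### 1.2 Contributions

Let the terms of the prior expansion have $L^2$-norms of order $j^{-\vartheta}$. We prove the following.

1. The characteristic function of any $K$ linearly independent observations decays like $\exp(-c|\xi|^{1/(2\vartheta)})$ (Theorem 3.5). No monotonicity or rank condition on the forward map is needed. The exponent is sharp in general (Proposition 3.7).
2. Posterior expectations and marginal posterior densities are expressed with error $\exp(-cN^\kappa)$, uniformly in $\Gamma$ (Theorem 4.2). For expectations, the weights can be computed from $n$ prior simulations with error $n^{-1/2}$ up to logarithms, again uniformly in $\Gamma$ (Corollary 4.3).
3. A network that emulates the full posterior density to a small fixed Hellinger accuracy has size at least $c\sigma^{-1/(2\vartheta)}$, where $\sigma^2$ is the smallest eigenvalue of $\Gamma$ (Theorem 5.1). This holds for every problem in our class.
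4. In a Wasserstein-type distance, neural posterior densities converge at every rate below $1/p-1/2$, uniformly in $\Gamma$ (Theorem 5.3).

The robustness anticipated in [9] therefore fails in the metric used there, and holds in the Wasserstein-type distance at a higher rate. The first two results depend on the presence of infinitely many parameters, see Remark 3.8.

### 1.3 Notation

Let $U=[-1,1]^{\mathbb N}$, with the uniform product measure $\mu$ and expectation $\mathbb E$. For $S\subset\mathbb N$, $\mathbb E[\,\cdot\,|y_S]$ denotes integration over the $y_j$ with $j\notin S$. We write $|\cdot|$ for the Euclidean norm and for cardinality. The symbol $\|\cdot\|$ denotes the $L^2(\mathrm D)$-norm of functions and the operator norm of matrices and bilinear forms.

Constants $c,C>0$ may change from line to line. They may depend on the forward model, the prior and the quantities of interest. They never depend on the data, the noise covariance or the network size.

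### 1.4 Structure of the present paper

Section 2 describes the inverse problem. Section 3 establishes the smoothing property. Sections 4 and 5 contain the expression rate bounds and the lower bound. Section 6 concludes, and the appendix contains the remaining proofs.

## 2 Bayesian inverse UQ

### 2.1 Forward model

Let $\mathrm D\subset\mathbb R^d$, $d\ge1$, be a bounded domain. For a coefficient $a$, let $u=u(a)\in H_0^1(\mathrm D)$ solve
$$\mathcal L_au:=-\nabla\cdot(a\nabla u)=f .$$
We observe the $K$ numbers $\int_{\mathrm D}\ell_ku$, $k=1,\dots,K$.

**Assumption 2.1.** *The domain satisfies a uniform exterior ball condition. The real functions $f,\ell_1,\dots,\ell_K$ belong to $L^\infty(\mathrm D)$, the $\ell_k$ are linearly independent, and $f\ne0$ almost everywhere.*

Convex polytopes and $C^{1,1}$ domains are admissible. Repeated observations reduce to this setting by averaging, which decreases the noise covariance.

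### 2.2 Prior modeling

Let $X=W^{1,\infty}(\mathrm D;\mathbb C)$. The prior is the law under $\mu$ of
$$a(y)=a_0+\sum_{j\ge1}y_j\psi_j,\qquad y\in U.$$

**Assumption 2.2.**

(i) *The functions $a_0,\psi_j\in X$ are real, $a(y)\ge a_->0$ for all $y\in U$, and*
$$\beta_n:=\Big\|\sum_{j>n}|\psi_j|\Big\|_{L^\infty}+\Big\|\sum_{j>n}|\nabla\psi_j|\Big\|_{L^\infty}\to0\quad\text{as }n\to\infty .$$

(ii) *For some $\vartheta>1/2$, the functions $\varphi_j:=j^\vartheta\psi_j$ form a Riesz basis of $L^2(\mathrm D)$. Its partial sum operators $\Pi_n$ satisfy*
$$\|h-\Pi_nh\|\le Cn^{-1/d}\|\nabla h\|,\qquad h\in C_c^\infty(\mathrm D).\tag{1}$$

For sufficiently large $\vartheta$ and $a_0$, this covers Dirichlet eigenfunctions, the trigonometric basis on a cube and the usual Lipschitz wavelet bases. Assumptions 2.1 and 2.2 are in force throughout.

The set $\mathcal A=\{a(y):y\in U\}$ is convex and compact in $X$. Let $\mathcal A_\varrho$ be its open $\varrho$-neighborhood. Let $E$ be the Banach space of all $v\in H_0^1(\mathrm D;\mathbb C)$ with $\|v\|_E:=\|\nabla v\|_{L^\infty}+\|\Delta v\|_{L^\infty}<\infty$. Its elements are continuously differentiable in $\mathrm D$.

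**Lemma 2.3.** *There is $\varrho\in(0,a_-/2]$ such that $\mathcal L_a:E\to L^\infty(\mathrm D)$ is invertible for all $a\in\mathcal A_\varrho$. On $\mathcal A_\varrho$, the map $a\mapsto\mathcal L_a^{-1}$ is bounded, Lipschitz and holomorphic.*

The proof is given in Appendix A.1.

### 2.3 Bayesian inverse problem

Define $G:U\to\mathbb R^K$ by $G_k(y)=\int_{\mathrm D}\ell_k\,u(a(y))$. The data are
$$\delta=G(y)+\eta,\qquad y\sim\mu,\quad\eta\sim\mathcal N(0,\Gamma),$$
with $y$ and $\eta$ independent. The covariance ranges over
$$\mathcal S:=\{\Gamma\in\mathbb R^{K\times K}\text{ symmetric}:\ 0\prec\Gamma\preceq I\},$$
so it may be arbitrarily small and arbitrarily anisotropic. With $\gamma_\Gamma$ the density of $\eta$, the *evidence* and the *posterior* are
$$Z(\delta,\Gamma)=\mathbb E\,\gamma_\Gamma(\delta-G),\qquad \mathrm d\mu^{\delta,\Gamma}=\frac{\gamma_\Gamma(\delta-G)}{Z(\delta,\Gamma)}\,\mathrm d\mu .$$

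The function $Z(\cdot,\Gamma)$ is the probability density of the data. Our upper bounds control the product of $Z$ and the error. Integration over $\delta$ then gives the mean error, and division by $Z$ gives a bound for each datum.

A *quantity of interest* (QoI) is a bounded holomorphic function $Q:\mathcal A_{\varrho'}\to\mathbb C$, for some $\varrho'>0$, that is real on $\mathcal A$. We identify it with $y\mapsto Q(a(y))$. Examples are polynomials in finitely many $y_j$ and in bounded linear functionals of $a$ and $u$.

## 3 Regularity of the law of the observations

### 3.1 The Hessian of the forward map

For a unit vector $\lambda\in\mathbb R^K$ and $a\in\mathcal A_\varrho$, put $\ell_\lambda=\sum_k\lambda_k\ell_k$ and $w=\mathcal L_a^{-1}\ell_\lambda$. For $h\in L^2(\mathrm D)$, define $u_h,w_h\in H_0^1(\mathrm D)$ by
$$\int a\nabla u_h\cdot\nabla v=-\int h\nabla u\cdot\nabla v,\qquad\int a\nabla w_h\cdot\nabla v=-\int h\nabla w\cdot\nabla v\tag{2}$$
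for all $v\in H_0^1(\mathrm D)$. For $h\in X$, these are the derivatives of $u$ and $w$ in the direction $h$.

The first derivative of $a\mapsto\int\ell_\lambda u(a)$ is thus $h\mapsto-\int h\nabla u\cdot\nabla w$. Differentiating again and using (2) gives the second derivative
$$B_{a,\lambda}(h,k)=\int a\,(\nabla u_h\cdot\nabla w_k+\nabla u_k\cdot\nabla w_h).$$
By Lemma 2.3 and the Lax–Milgram lemma, this bilinear form on $L^2(\mathrm D)$ satisfies
$$\|B_{a,\lambda}\|\le C,\qquad\|B_{a,\lambda}-B_{a',\lambda'}\|\le C\big(\|a-a'\|_X+|\lambda-\lambda'|\big).\tag{3}$$

The first derivative vanishes when $\nabla u$ and $\nabla w$ are everywhere orthogonal. The next lemma shows that the second derivative never degenerates.

**Lemma 3.1.** *There are $c,C>0$ with the following property. For all $a\in\mathcal A$, $|\lambda|=1$ and $n\in\mathbb N$, there is a real subspace $\mathcal H\subset C_c^\infty(\mathrm D)$ of dimension at least $n$ such that*
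$$|B_{a,\lambda}(h,h)|\ge c\|h\|^2,\qquad\|\nabla h\|\le Cn^{1/d}\|h\|,\qquad h\in\mathcal H.$$

*Proof.* By (3), spaces that work for one pair $(a,\lambda)$ also work, with $c/2$ in place of $c$, for all nearby pairs. By compactness it suffices to treat one pair.

Since $\ell_\lambda\ne0$, the gradient of $w$ is nonzero on some nonempty open set. Since $f\neq0$ almost everywhere, $\nabla u$ does not vanish identically there. Hence there is $x_0\in\mathrm D$ with $e:=\nabla u(x_0)\ne0$ and $e':=\nabla w(x_0)\ne0$. Put $\bar a=a(x_0)$.

Choose a real $\chi\in C_c^\infty((0,1)^d)$ with
$$q:=\|\Delta\chi\|_{L^2(\mathbb R^d)}^{-2}\int\nabla\partial_e\chi\cdot\nabla\partial_{e'}\chi\ne0 .$$
For instance, take $\chi=\chi_0\cos(t\,\omega\cdot x)$ with a nonzero bump function $\chi_0$, a unit vector $\omega$ such that $(\omega\cdot e)(\omega\cdot e')\ne0$, and $t$ large. Indeed, $q\to(\omega\cdot e)(\omega\cdot e')$ as $t\to\infty$.

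Divide a small cube $x_0+(0,\rho)^d$ into $\lceil n^{1/d}\rceil^d$ equal cubes. Let $V$ be the span of the copies of $\chi$ rescaled to these cubes, and let $\mathcal H=\Delta V$. Then $\dim\mathcal H\ge n$. For $\zeta\in V$ and $h=\Delta\zeta$, scaling and disjointness of the supports give
$$\int\nabla\partial_e\zeta\cdot\nabla\partial_{e'}\zeta=q\|h\|^2,\qquad\|\nabla h\|\le C\rho^{-1}n^{1/d}\|h\| .$$

The function $\bar u=-\partial_e\zeta/\bar a$ is supported in the small cube and satisfies $\|\nabla\bar u\|\le C\|h\|$. Integration by parts gives $\int\bar a\nabla\bar u\cdot\nabla v=-\int h\,e\cdot\nabla v$. Comparing with (2),
$$\int a\nabla(u_h-\bar u)\cdot\nabla v=-\int h(\nabla u-e)\cdot\nabla v-\int(a-\bar a)\nabla\bar u\cdot\nabla v .$$
Thus $\|\nabla(u_h-\bar u)\|=o(1)\|h\|$ as $\rho\to0$, uniformly in $n$ and $h\in\mathcal H$. The same holds for $w_h$ and $-\partial_{e'}\zeta/\bar a$. Therefore
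$$B_{a,\lambda}(h,h)=\big(2q/\bar a+o(1)\big)\|h\|^2,$$
and it remains to fix $\rho$ sufficiently small. □

We now transfer this to blocks of parameters.

**Proposition 3.2.** *There are $n_0,C_1\in\mathbb N$, $C_2\ge1$ and $c_1>0$ with the following property. Let $n\ge n_0$, $|S|\le n$ and $|\lambda|=1$, and put*
$$J=\{n+1,\dots,C_1n\}\setminus S,\qquad\tau=c_1n^{-2\vartheta}.$$
*Fix arbitrary values $y_j\in[-1,1]$ for $j\notin J$. Then $F(y_J):=\lambda\cdot G(y)$ extends holomorphically to the polydisc $\{|z_j|<3,\ j\in J\}$, and:*

(i) *$H:=\nabla^2F(0)$ has at least $n$ singular values that are $\ge\tau$;*

(ii) *$\|\nabla^2F-H\|\le\tau/4$ on $[-1,1]^J$;*

(iii) *$\|\nabla^2F\|\le C_2\tau$ on the polydisc.*

*Proof.* Let $a\in\mathcal A$ correspond to $y_J=0$. Take $\mathcal H$ from Lemma 3.1 with $3n$ in place of $n$. The elements of $\mathcal H$ whose basis coefficients vanish for $j\le n$ and for $j\in S$ form a subspace $\mathcal H'$ of dimension at least $n$.

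By (1), $\|h-\Pi_{C_1n}h\|\le CC_1^{-1/d}\|h\|$ on $\mathcal H'$. By (3), we can fix $C_1$ so large that
$$|B_{a,\lambda}(\Pi_{C_1n}h,\Pi_{C_1n}h)|\ge c\|h\|^2,\qquad h\in\mathcal H' .$$
Write $\Pi_{C_1n}h=\sum_{j\in J}t_j\psi_j$. The map $h\mapsto t$ is injective, and $|t|\le Cn^\vartheta\|h\|$ by the Riesz basis property. Thus $|t^\top Ht|\ge c_1n^{-2\vartheta}|t|^2$ on a subspace of dimension at least $n$. This proves (i).

On the polydisc, the coefficient differs from $a$ by at most $3\beta_n$ in $X$. Also $\|\sum_{j\in J}t_j\psi_j\|\le Cn^{-\vartheta}|t|$ for all $t\in\mathbb C^J$. For large $n$, Lemma 2.3 gives the holomorphic extension, and (3) gives
$$\|\nabla^2F\|\le Cn^{-2\vartheta},\qquad\|\nabla^2F-H\|\le C\beta_nn^{-2\vartheta}.$$
Since $\beta_n\to0$, (ii) and (iii) follow. □

### 3.2 Oscillatory integrals on cubes

In this subsection, $n\le m\le C_1n$, and $y$ is uniformly distributed on $[-1,1]^m$. We consider real functions $F\in C^2([-1,1]^m)$ for which there are $A>0$ and a real matrix $H$ such that
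$$H\text{ has at least }n\text{ singular values}\ge A,\qquad\|\nabla^2F-H\|\le A/2\ \text{ on }[-1,1]^m.\tag{4}$$
For $t\in(0,1]$, call an index $j$ *$t$-good at $y$* if $1-y_j^2\ge t$ and $|\partial_jF(y)|\ge tA$.

**Lemma 3.3.** *Under (4), the probability that fewer than $n/4$ indices are $t$-good is at most $C^nt^{n/4}$, where $C$ depends only on $C_1$.*

*Proof.* The probability that at least $n/4$ indices satisfy $1-y_j^2<t$ is at most $2^mt^{n/4}$. Outside this event, having fewer than $n/4$ good indices implies that $I=\{j:|\partial_jF(y)|\ge tA\}$ has fewer than $n/2$ elements.

Fix such a set $I$, and let $P$ be the coordinate projection that deletes the entries in $I$. Take an $n$-dimensional subspace on which $|Hv|\ge A|v|$, and impose $(Hv)_j=0$ for $j\in I$. This gives a subspace $V$ of dimension $k>n/2$ on which $|PHv|\ge A|v|$. By (4) and convexity of the cube,
$$|P\nabla F(y)-P\nabla F(y')|\ge\tfrac A2|y-y'|\qquad\text{whenever }y-y'\in V.$$

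The set $\{|P\nabla F|\le tA\sqrt m\}$ therefore meets each translate of $V$ in a set of diameter at most $4t\sqrt m$. Its projection onto $V^\perp$ lies in a ball of radius $\sqrt m$. In any dimension, such a ball has volume at most $\int e^{\pi(m-|x|^2)}\mathrm dx=e^{\pi m}$. By Fubini's theorem, the set has volume at most
$$(4t)^ke^{2\pi m}\le4^me^{2\pi m}t^{n/2}.$$
Summing over the at most $2^m$ sets $I$ finishes the proof. □

**Lemma 3.4.** *Assume (4) with $A\ge1$. Let $F$ and $q$ be holomorphic on $\{|z_j|<3\}$, with $\|\nabla^2F\|\le C_2A$ and $|q|\le1$ there. Then*
$$|\mathbb E\,qe^{\mathrm iF}|\le\big(C_3A^{-1/24}\big)^n,$$
*where $C_3$ depends only on $C_1$ and $C_2$.*

*Proof.* Define
$$g_j(y)=\frac{\partial_jF(y)}{\sqrt A},\qquad v_j(y)=\frac{(1-y_j^2)\tanh g_j(y)}{C_2\sqrt A}.$$
Then $|v_j|\le1$ and $\|Dv\|\le3$.

Apply Stokes' theorem to the closed form $qe^{\mathrm iF}\mathrm dz_1\wedge\dots\wedge\mathrm dz_m$ and the homotopy $z=y+\mathrm isv(y)$, $0\le s\le1$. On a face $y_j=\pm1$ the coordinate $z_j$ is constant, so the lateral faces contribute nothing. As $|\det(I+\mathrm iDv)|\le4^m$, we get
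$$|\mathbb E\,qe^{\mathrm iF}|\le4^m\,\mathbb E\exp\big(-\operatorname{Im}F(y+\mathrm iv(y))\big).$$

Taylor's formula and $\tanh^2g\le g\tanh g$ give
$$\operatorname{Im}F(y+\mathrm iv)\ge\nabla F\cdot v-\frac{C_2A}2|v|^2\ge\frac1{2C_2}\sum_j(1-y_j^2)\,g_j\tanh g_j .$$
All summands are nonnegative. Take $t=A^{-1/6}$. A $t$-good index has $|g_j|\ge A^{1/3}$, so its summand is at least $\frac34A^{1/6}$. Lemma 3.3 yields
$$|\mathbb E\,qe^{\mathrm iF}|\le4^m\big(C^nA^{-n/24}+\exp(-cnA^{1/6})\big),$$
which implies the claim. □

### 3.3 Fourier decay and Gevrey regularity

**Theorem 3.5.** *Let $Q$ be a QoI. There are $c,C>0$ such that for every finite $S\subset\mathbb N$, every $y_S\in[-1,1]^S$ and every $\xi\in\mathbb R^K$ with $|\xi|\ge C(1+|S|)^{2\vartheta}$,*
$$\big|\mathbb E[Qe^{\mathrm i\xi\cdot G}\,|\,y_S]\big|\le C\exp\big(-c|\xi|^{1/(2\vartheta)}\big).\tag{5}$$

*Proof.* Fix $A_0\ge1$ with $C_3A_0^{-1/24}\le e^{-1}$, and let
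$$n=\big\lfloor(c_1|\xi|/A_0)^{1/(2\vartheta)}\big\rfloor .$$
The lower bound on $|\xi|$ ensures that $n\ge\max\{n_0,|S|\}$ and $3\beta_n<\varrho'$.

Fix all parameters outside the block $J$ of Proposition 3.2. Lemma 3.4 applies to $F=\xi\cdot G$, with $A=|\xi|\tau\ge A_0$. The integral over $y_J$ therefore has modulus at most $e^{-n}\sup|Q|$. Since $J\cap S=\emptyset$, integrating over the remaining parameters outside $S$ gives (5). □

For fixed $S$, (5) holds for all $\xi$ after enlarging $C$.

**Corollary 3.6.** *The law of $G$ has a density $Z_0\in C_c^\infty(\mathbb R^K)$ with*
$$\|\partial^\nu Z_0\|_{L^\infty}\le C^{k+1}(k!)^{2\vartheta}$$
*for all derivatives of order $k\ge0$. Moreover,*
$$Z(\delta,\Gamma)\le Ce^{-|\delta|^2/8},\qquad\delta\in\mathbb R^K,\ \Gamma\in\mathcal S.\tag{6}$$

*Proof.* The first claim follows from (5) by Fourier inversion. Since $Z(\cdot,\Gamma)=Z_0*\gamma_\Gamma$, we have $Z(\delta,\Gamma)\le\|Z_0\|_{L^\infty}\mathbb P(|\eta|\ge|\delta|-\sup|G|)$. This gives (6). □

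**Proposition 3.7.** *Let $\mathrm D=(0,1)$, $K=1$, $f=\ell_1=\sin(2\pi x)$ and $\vartheta>2$. Let $(\varphi_j)$ be the real trigonometric basis ordered by frequency, and let $a_0$ be a large constant. Then (5), with $Q=1$ and $S=\emptyset$, fails for every exponent larger than $1/(2\vartheta)$.*

The proof is given in Appendix A.2.

**Remark 3.8.** With only $m<\infty$ parameters, Lipschitz continuity gives $\mu(G_1\ge\max G_1-t)\ge ct^m$ for small $t$. The law of $G$ then never has a density in $C^\infty(\mathbb R^K)$.

## 4 DNN surrogates of posterior expectations and marginals

### 4.1 Network architecture and basic operations

We use feedforward ReLU networks. As in [9, Section 4.1], the size of a network is its number of nonzero weights and biases. Concatenation and parallelization add sizes, up to a constant factor and a cost of order $L$ for carrying one number through $L$ layers [9, Section 4.2]. Maxima and minima of two numbers are realized exactly. Complex numbers are stored as pairs of reals.

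For $M\ge1$ and $\varepsilon\in(0,1)$, multiplication on $[-M,M]^2$ is emulated with error $\varepsilon$ by a network of size and depth at most $C(1+\log(M/\varepsilon))$; see [18, 13] and [9, Proposition 4.3].

**Lemma 4.1.** *For $L\ge1$, each of the following functions is emulated with uniform error $e^{-L}$ by a network of size and depth at most $CL^2$:*

(i) *$e^z$, for $\operatorname{Re}z\le0$ and $|z|\le e^L$;*

(ii) *$1/x$, for $e^{-L}\le x\le e^L$;*

(iii) *the Chebyshev polynomial $T_k$ on $[-1,1]$, for $k\le e^L$.*

*Proof.* Let $s=\lceil CL\rceil$ with $C$ large. In (i), compute $(1+2^{-s}z)^{2^s}$ by repeated squaring. In (ii), use
$$2^se^{-L}\prod_{i=0}^{s-1}\tfrac12\big(1+(1-e^{-L}x)^{2^i}\big)=\frac{1-(1-e^{-L}x)^{2^s}}x .$$
Both expressions have error at most $e^{-L}/2$. In (iii), update the pair $(T_j,T_{j+1})$ along the binary digits of $k$, using $T_{2j}=2T_j^2-1$ and $T_{2j+1}=2T_jT_{j+1}-x$.

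Apart from an initial and a final affine map with coefficients of size at most $e^{CL}$, each computation consists of $O(L)$ arithmetic steps on $O(1)$ numbers of size $O(1)$. Each step amplifies errors by a bounded factor. It thus suffices to emulate each product with error $e^{-C'L}$, at cost $O(L)$. □

### 4.2 Exponential expression rates

To describe marginals, let $r,K'\ge0$ with $r+K'\ge1$. Let $\ell_{K+1},\dots,\ell_{K+K'}\in L^\infty(\mathrm D)$ be real functions such that $\ell_1,\dots,\ell_{K+K'}$ are linearly independent. The vector
$$R(y)=\Big(y_1,\dots,y_r,\int\ell_{K+1}u(a(y)),\dots,\int\ell_{K+K'}u(a(y))\Big)$$
collects parameters and unobserved responses. It takes values in a box $\mathsf B=[-1,1]^r\times[-C_0,C_0]^{K'}$.

**Theorem 4.2.**

(i) *Let $Q$ be a QoI and $\kappa=1/((2\vartheta+1)K+2)$. For every $N\in\mathbb N$ there is a ReLU network $\Phi_N$ of size at most $N$ such that, for all $\delta\in\mathbb R^K$ and $\Gamma\in\mathcal S$,*
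$$Z(\delta,\Gamma)\,\Big|\Phi_N(\delta,\Gamma)-\int Q\,\mathrm d\mu^{\delta,\Gamma}\Big|\le Ce^{-cN^\kappa-c|\delta|}.$$

(ii) *Under $\mu^{\delta,\Gamma}$, the vector $R$ has a Lebesgue density $\pi^{\delta,\Gamma}$. Let $\kappa=1/((2\vartheta+1)(K+K'+r)+2)$. For every $N\in\mathbb N$ there is a nonnegative ReLU network $\Psi_N$ of size at most $N$ such that, for all $\delta\in\mathbb R^K$ and $\Gamma\in\mathcal S$,*
$$Z(\delta,\Gamma)\,\big\|\Psi_N(\cdot,\delta,\Gamma)-\pi^{\delta,\Gamma}\big\|_{L^1(\mathsf B)}\le Ce^{-cN^\kappa-c|\delta|}.$$

*In both cases, the mean error over the data is at most $Ce^{-cN^\kappa}$, uniformly in $\Gamma\in\mathcal S$.*

The proof is given in Appendix A.3. One network serves all data and all covariances. As the squared Hellinger distance is bounded by the $L^1$ distance, (ii) also gives exponential convergence of the marginals in the Hellinger distance.

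### 4.3 Weights from simulations

The coefficients of the expansions emulated by $\Phi_N$ are the prior expectations of $Qe^{\mathrm i\xi\cdot G}$ and $e^{\mathrm i\xi\cdot G}$ at finitely many frequencies. They involve neither $\delta$ nor $\Gamma$.

**Corollary 4.3.** *Suppose that $Q$ and $G$ are evaluated, with errors at most $\varepsilon_0$, at $n$ independent samples from $\mu$. Let $\varepsilon=n^{-1/2}+\varepsilon_0\le1/2$. From these values one can construct a ReLU network $\widehat\Phi$ of size at most $C\log^{(2\vartheta+1)K+2}(1/\varepsilon)$ such that*
$$\sup_{\Gamma\in\mathcal S}\int_{\mathbb R^K}Z(\delta,\Gamma)\Big|\widehat\Phi(\delta,\Gamma)-\int Q\,\mathrm d\mu^{\delta,\Gamma}\Big|\,\mathrm d\delta$$
*has expectation at most $C\varepsilon\log^C(1/\varepsilon)$.*

The proof is given in Appendix A.4. In particular, the discretization error $\varepsilon_0$ of the PDE solver need not be small compared with the noise.

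## 5 DNN surrogates of the posterior density

Following [9], a *neural posterior* is a probability measure on $U$ whose $\mu$-density is proportional to a nonnegative network in finitely many of the $y_j$.

### 5.1 A lower bound in the Hellinger distance

**Theorem 5.1.** *Let $\Gamma\in\mathcal S$ have smallest eigenvalue $\sigma^2$. With probability at least $0.98$ over the data, every neural posterior $\nu$ of size at most $N$, $N\ge1$, satisfies*
$$\sqrt2\,d_H(\nu,\mu^{\delta,\Gamma})\ge d_{TV}(\nu,\mu^{\delta,\Gamma})\ge\tfrac34-C\sigma N^{2\vartheta}.$$
*Thus $d_{TV}\le1/2$ requires $N\ge c\sigma^{-1/(2\vartheta)}$. The network may depend on $\delta$ and $\Gamma$, and may have any activation function.*

*Proof.* The first inequality is standard. Let $\lambda$ be a unit eigenvector for $\sigma^2$, and put
$$W_\delta=\{y:|\lambda\cdot(G(y)-\delta)|\le3\sigma\}.$$
The mean of $\mu^{\delta,\Gamma}(U\setminus W_\delta)$ over the data equals $\mathbb P(|\lambda\cdot\eta|>3\sigma)<0.003$. By Markov's inequality, $\mu^{\delta,\Gamma}(W_\delta)\ge3/4$ with probability at least $0.98$.

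The density of $\nu$ depends only on $y_S$, for some $S$ with $|S|\le N$. Hence $\nu$ and $\mu$ have the same conditional law given $y_S$. By Theorem 3.5, the conditional density of $\lambda\cdot G$ is bounded by
$$\frac1{2\pi}\int_{\mathbb R}\big|\mathbb E[e^{\mathrm it\lambda\cdot G}|y_S]\big|\,\mathrm dt\le CN^{2\vartheta}.$$
So $\nu(W_\delta)\le C\sigma N^{2\vartheta}$. □

### 5.2 Noise-uniform rates in a Wasserstein-type distance

For probability measures on $U$, define
$$d_W(\nu,\nu')=\sup_\zeta\Big|\int\zeta\,\mathrm d\nu-\int\zeta\,\mathrm d\nu'\Big|.$$
The supremum runs over smooth functions of finitely many variables with $|\zeta|\le1$ and $|\partial_j\zeta|\le1$ for all $j$. No decay of these derivatives in $j$ is imposed. Up to a constant, $d_W$ dominates the Wasserstein-1 distances between the corresponding laws of $a$ in $X$ and of $u$ in $H_0^1(\mathrm D)$.

Fix $n>\max\{n_0,12K(2K+3)\}$, and let $J$ be the block of Proposition 3.2 for $S=\emptyset$. Write $y=(x,z)$ with $x=y_J$. The next lemma trades an error in the forward map for a displacement of $x$.

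**Lemma 5.2.** *There are $\varepsilon_1,C>0$ with the following property. Fix $z$ and put $g_0=G(\cdot,z)$. Let $g_1:[-1,1]^J\to\mathbb R^K$ be smooth, with $\|D(g_1-g_0)\|_{C^K}\le\varepsilon_1$. Then for every Gaussian probability density $\gamma$ on $\mathbb R^K$ and every $\zeta\in C^1([-1,1]^J)$,*
$$\Big|\int_{[-1,1]^J}\zeta\,\big(\gamma(g_1)-\gamma(g_0)\big)\,\mathrm dx\Big|\le C\|\zeta\|_{C^1}\|g_1-g_0\|_{C^1}.$$

The proof is given in Appendix A.5.

**Theorem 5.3.** *Assume in addition that $(\|\psi_j\|_{L^\infty})_{j\ge1}\in\ell^p$ for some $p\in(0,1)$, and let $0<s<1/p-1/2$. For every $N\in\mathbb N$ there is a positive ReLU network $\rho_N(y,\delta,\Gamma)$ of size at most $N$ with the following property. The neural posteriors $\nu_N^{\delta,\Gamma}\propto\rho_N(\cdot,\delta,\Gamma)\,\mu$ satisfy*
$$Z(\delta,\Gamma)\,d_W\big(\nu_N^{\delta,\Gamma},\mu^{\delta,\Gamma}\big)\le CN^{-s}\qquad\text{for all }\delta\in\mathbb R^K,\ \Gamma\in\mathcal S,$$
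*and*
$$\sup_{\Gamma\in\mathcal S}\int_{\mathbb R^K}Z(\delta,\Gamma)\,d_W\big(\nu_N^{\delta,\Gamma},\mu^{\delta,\Gamma}\big)\,\mathrm d\delta\le CN^{-s}.$$

The proof is given in Appendix A.6.

## 6 Conclusions and further directions

For the diffusion equation with countably many parameters, we determined in which sense ReLU networks are robust to posterior concentration. Expectations and marginals admit exponential rates, and the full posterior admits a dimension-independent algebraic rate in $d_W$, all uniformly in the noise. In the Hellinger distance, the network size must grow at least algebraically in the inverse noise level.

The results have three limitations.

- The number of observations is fixed, and the exponent $\kappa$ decreases with it. It is also smaller than the fixed-noise exponent $1/(K+1)$ of [6]. We do not claim that $\kappa$ is optimal.
- The bounds for a single datum become void as its evidence tends to zero. This happens for data outside the range of $G$ when $\Gamma\to0$.
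- Re-entrant corners are excluded, because (3) uses bounded gradients.

Beyond holomorphy, the PDE enters the proofs of the theorems only through Proposition 3.2. Verifying that proposition for other models, such as the eigenvalue problem in [9] or problems with uncertain domains, would extend the results to them.

## A Proofs

### A.1 Proof of Lemma 2.3

Let $a\in\mathcal A$ and let $g$ be real with $|g|\le1$. Let $v\in H_0^1(\mathrm D)$ solve $\mathcal L_av=g$. Given $x\in\mathrm D$, take an exterior ball, of center $x_*$ and fixed radius $R_0$, at a boundary point nearest to $x$. With $\rho=|\cdot-x_*|$, the function $W=C'(R_0^{-k}-\rho^{-k})$ is nonnegative on $\overline{\mathrm D}$. Moreover,
$$\mathcal L_aW=C'k\rho^{-k-2}\big(a(k+2-d)-\rho\,\partial_\rho a\big)\ge1$$
if first $k$ and then $C'$ are chosen large, uniformly in $a$ and $x$. The weak maximum principle gives $|v|\le W$. Hence $|v(x)|\le C\operatorname{dist}(x,\partial\mathrm D)$.

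The interior gradient estimate [4, Theorem 8.32 and Corollary 8.36], rescaled to the ball $B$ of center $x$ and radius $t=\operatorname{dist}(x,\partial\mathrm D)/2$, reads
$$|\nabla v(x)|\le C\big(t^{-1}\|v\|_{L^\infty(B)}+t\|g\|_{L^\infty}\big).$$
Thus $|\nabla v|\le C$, and $\Delta v=-(g+\nabla a\cdot\nabla v)/a$ is bounded as well. So $\mathcal L_a^{-1}:L^\infty\to E$ is bounded, uniformly for $a\in\mathcal A$.

The map $a\mapsto\mathcal L_a$ is bounded and linear from $X$ to the space of operators $E\to L^\infty$. A Neumann series gives boundedness and holomorphy of the inverse on some $\mathcal A_\varrho$. The Lipschitz bound follows from $\mathcal L_a^{-1}-\mathcal L_{a'}^{-1}=\mathcal L_a^{-1}\mathcal L_{a'-a}\mathcal L_{a'}^{-1}$. □

### A.2 Proof of Proposition 3.7

Let $y^*$ maximize $G$, with coefficient $a_*$ and solution $u_*$. Fix $1/2<s<\vartheta-1/2$. Then $a_*$ belongs to the periodic Sobolev space $H^s_{\rm per}$. This space is an algebra and contains the reciprocals of its positive elements. Since $a_*u_*'=\text{const}+\cos(2\pi x)/(2\pi)$, we have $g:=(u_*')^2\in H^s_{\rm per}$.

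For $h=a(y)-a_*$, Taylor's formula and (3) give
$$\Big|G(y)-G(y^*)+\int hg\Big|\le C\|h\|^2.$$
Both $\|(I-\Pi_n)h\|$ and $\|(I-\Pi_n)g\|$ are at most $Cn^{-s}$. If $|y_j-y_j^*|\le n^{-2s}$ for all $j\le n$, then $\|\Pi_nh\|\le Cn^{-2s}$. By orthogonality, $|G(y)-G(y^*)|\le Cn^{-2s}$ for such $y$. Consequently, for $n\ge2$,
$$\mu\big(G\ge\max G-Cn^{-2s}\big)\ge e^{-Cn\log n}.\tag{7}$$

Suppose that (5) holds with an exponent $\alpha\in(0,1)$. Then $|Z_0^{(k)}|\le C^{k+1}(k!)^{1/\alpha}$, and all derivatives of $Z_0$ vanish at $\max G$. Taylor's formula, optimized over $k$, gives
$$Z_0(\max G-t)\le C\exp\big(-ct^{-\alpha/(1-\alpha)}\big).$$
Comparison with (7) forces $2s\alpha/(1-\alpha)\le1$, that is, $\alpha\le1/(2s+1)$. Now let $s\uparrow\vartheta-1/2$. □

### A.3 Proof of Theorem 4.2

We treat both parts together. In (i) take $r=K'=0$, and in (ii) take $Q=1$. Put $k=K+K'$, and let $\widehat G:U\to\mathbb R^k$ consist of all $k$ responses. Theorem 3.5 applies to $\widehat G$.

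**Step 1: Fourier representation.** Write $x=(y_1,\dots,y_r)$, $v=(\delta,q)\in\mathbb R^K\times\mathbb R^{K'}$ and correspondingly $\xi=(\xi',\xi'')$. Define
$$c_\xi(x)=2^{-r}\,\mathbb E\big[Qe^{\mathrm i\xi\cdot\widehat G}\,\big|\,x\big],\qquad e_\xi(v,\Gamma)=\exp\big(-\mathrm i\xi\cdot v-\tfrac12\xi'^\top\Gamma\xi'\big),$$
$$\Theta(x,v,\Gamma)=(2\pi)^{-k}\int_{\mathbb R^k}c_\xi(x)\,e_\xi(v,\Gamma)\,\mathrm d\xi .$$
We have $|c_\xi|\le C\exp(-c|\xi|^{1/(2\vartheta)})$ and $|e_\xi|\le1$.

At $\Gamma=0$, the function $\Theta$ is bounded, and its support in $v$ lies in a fixed ball. For $\Gamma\in\mathcal S$, it is the convolution of this function with $\gamma_\Gamma$ in the variable $\delta$. As in (6), $|\Theta|\le Ce^{-|v|^2/8}$. By Bayes' formula, $\Theta/Z$ is the posterior expectation of $Q$ in (i), and the density $\pi^{\delta,\Gamma}(x,q)$ in (ii).

**Step 2: Truncation.** Let $L$ be large. Poisson summation with period $4L$ gives, for $|v|_\infty\le L$,
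$$\Theta(x,v,\Gamma)=(4L)^{-k}\sum_{\xi\in\frac\pi{2L}\mathbb Z^k}c_\xi(x)\,e_\xi(v,\Gamma)+O(e^{-L}).\tag{8}$$
Discarding the frequencies with $|\xi|>CL^{2\vartheta}$ adds an error $O(e^{-L})$.

By Lemma 2.3, each $c_\xi$ is holomorphic and bounded by $Ce^{C|\xi|}$ on a fixed complex neighborhood of $[-1,1]^r$. For the retained $\xi$, its Chebyshev expansion truncated at degree $C'L^{2\vartheta}$ in each variable therefore has error $O(e^{-2L})$. Its Chebyshev coefficients are bounded, because $c_\xi$ is bounded on the real cube.

Up to an error $O(e^{-L})$, the function $\Theta$ is thus a sum of at most $CL^{(2\vartheta+1)(k+r)}$ terms
$$\text{const}\cdot T_{\nu_1}(x_1)\cdots T_{\nu_r}(x_r)\,e_\xi(v,\Gamma)$$
with bounded constants.

**Step 3: Emulation.** The exponent in $e_\xi$ is a linear function of the inputs $(v,\Gamma)$. It has nonpositive real part and modulus at most $L^C$. By Lemma 4.1, each term is emulated with error $O(e^{-2L})$ at size and depth $O(L^2)$.

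Summing and taking real parts gives a network $\widetilde\Theta$ of size at most $CL^{1/\kappa}$. The same construction with $Q=1$ and $r=K'=0$ gives a network $\widetilde Z$. For $|v|_\infty\le L$ and $\Gamma\in\mathcal S$,
$$|\widetilde\Theta-\Theta|\le\epsilon,\qquad|\widetilde Z-Z|\le\epsilon,\qquad\epsilon:=Ce^{-L}.$$

**Step 4: Division.** Put $Z_*=\max\{\widetilde Z,\epsilon\}$. Then $|Z_*-Z|\le\epsilon$ and $Z\le2Z_*$. Hence
$$Z\Big|\frac{\widetilde\Theta}{Z_*}-\frac\Theta Z\Big|=\frac Z{Z_*}\Big|\widetilde\Theta-\Theta+\frac\Theta Z(Z-Z_*)\Big|\le2\epsilon\Big(1+\frac{|\Theta|}Z\Big).\tag{9}$$
In (i), $|\Theta|/Z\le\sup|Q|$. In (ii), $\Theta/Z$ is nonnegative and has integral one over $\mathsf B$.

The final network clips $v$ to $[-L,L]^k$ and emulates $\widetilde\Theta/Z_*$ with error $e^{-L}$, using Lemma 4.1. In (ii) it then takes the positive part. For $|\delta|_\infty\le L$, (6) and (9) bound the product of $Z$ and the error by $Ce^{-L}$. For $|\delta|_\infty>L$, the output is bounded by $Ce^L$, so by (6) this product is at most $Ce^{L-|\delta|^2/8}$. In both cases it is at most $Ce^{-L/2-|\delta|_\infty/2}$.

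Take $L=cN^\kappa$ for large $N$, and the zero network for the finitely many remaining $N$. □

### A.4 Proof of Corollary 4.3

Use the construction of $\Phi_N$ with $L=C+\log(1/\varepsilon)$. Replace the retained coefficients in (8), for both $\Theta$ and $Z$, by sample averages formed from the computed values. Clip the output to $[-\sup|Q|,\sup|Q|]$.

Each coefficient has mean absolute error at most $C(n^{-1/2}+(1+|\xi|)\varepsilon_0)$. Since $|e_\xi|\le1$, the errors of $\widetilde\Theta$ and $Z_*$ are bounded by a random number $\Delta\ge\epsilon$ with expectation at most $C\varepsilon L^C$. This bound is uniform in $|\delta|_\infty\le L$ and $\Gamma\in\mathcal S$. Both networks are bounded by $L^C$, so the emulation of the quotient remains accurate.

Where $Z\le2\Delta$, clipping bounds the product of $Z$ and the error by $C\Delta$. Elsewhere $Z_*\ge Z/2$, and the identity in (9) gives the same bound. Integrate over $|\delta|_\infty\le L$, and use (6) on the complement. □

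### A.5 Proof of Lemma 5.2

For $\theta\in[0,1]$, let $g=g_0+\theta(g_1-g_0)$, and put
$$\Lambda=\operatorname{diag}(1-x_j^2),\qquad M=Dg\,\Lambda\,Dg^\top,\qquad\Delta=\det M.$$
By Cauchy's estimates and the hypothesis, the derivatives of $g$ of orders $1$ to $K+1$ are uniformly bounded.

**Step 1: Negative moments.** If $\varepsilon_1$ is small, Proposition 3.2 shows that $\lambda\cdot g$ satisfies (4) with $A=\tau$ for every unit vector $\lambda$. A single $t$-good index implies $\lambda^\top M\lambda\ge t^3\tau^2$. Since $n$ is fixed, Lemma 3.3 gives
$$\operatorname{vol}\{\lambda^\top M\lambda\le t\}\le Ct^{n/12}.$$
Let $0<t\le1$. If $\Delta\le t^K$, the smallest eigenvalue of $M$ is at most $t$. Then $\lambda^\top M\lambda\le Ct$ for some $\lambda$ in a fixed $t$-net of the sphere with at most $Ct^{-K}$ points. Thus $\operatorname{vol}\{\Delta\le t^K\}\le Ct^{n/12-K}$. Our choice of $n$ yields
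$$\int\Delta^{-2K-2}\,\mathrm dx\le C.\tag{10}$$

**Step 2: Integration by parts.** Let $V_k$ be the $k$th column of $\Lambda Dg^\top M^{-1}$. Then $Dg\,V_k$ is the $k$th unit vector, and the $j$th component of $V_k$ vanishes on the faces $x_j=\pm1$. For smooth $\Phi$, the divergence theorem gives
$$\int\omega\,(\partial_k\Phi)(g)\,\mathrm dx=-\int\operatorname{div}(\omega V_k)\,\Phi(g)\,\mathrm dx.\tag{11}$$

We use (11) when $\omega$ is a $C^1$ function divided by $\Delta^i$, with $0\le i\le2K$. To justify it, insert a cutoff $\chi(\Delta/t)$, where $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. The additional integrand is supported in $\{\Delta\le2t\}$ and bounded by a constant times $\Delta^{-2K-2}$. By (10), its integral tends to zero as $t\to0$, and the other terms converge by dominated convergence.

Let $\Phi$ be the distribution function of $\gamma$, so that $0\le\Phi\le1$ and $\partial_1\cdots\partial_K\Phi=\gamma$. Starting from $\omega=\Delta^{-2}$, remove these $K$ derivatives one at a time by (11). Each application raises the power of $\Delta^{-1}$ by two and the order of the derivatives of $g$ by one. Hence
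$$\int\Delta^{-2}\gamma(g)\,\mathrm dx\le C\int\Delta^{-2K-2}\,\mathrm dx\le C,\tag{12}$$
with $C$ independent of $\gamma$.

**Step 3: Differentiation in $\theta$.** With $\dot g=g_1-g_0$, (11) gives
$$\Big|\frac{\mathrm d}{\mathrm d\theta}\int\zeta\,\gamma(g)\Big|=\Big|\sum_k\int\operatorname{div}(\zeta\dot g_kV_k)\,\gamma(g)\Big|\le C\|\zeta\|_{C^1}\|\dot g\|_{C^1}\int\Delta^{-2}\gamma(g).$$
Apply (12) and integrate over $\theta$. □

### A.6 Proof of Theorem 5.3

**Step 1: Weighted summability.** Let $G=\sum_\nu c_\nu P_\nu$ be the expansion in $L^2(\mu)$-normalized tensor product Legendre polynomials. Put $b_j=\|\psi_j\|_{L^\infty}$ and $\omega_\nu=\prod_j(1+\nu_j)$. We claim that
$$(\omega_\nu^R|c_\nu|)_\nu\in\ell^p\qquad\text{for every }R\ge0.\tag{13}$$

This is the argument of [2] with an additional polynomial weight. By the Lax–Milgram lemma, $G$ is holomorphic and uniformly bounded on all Bernstein polyellipses whose parameters satisfy $\sum_jb_j(\rho_j-1)\le a_-/2$. By [2, proof of Theorem 2.2],
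$$|c_\nu|\le C\prod_{j:\,\nu_j>0}\frac{\pi\rho_j(1+2\nu_j)}{2(\rho_j-1)}\,\rho_j^{-\nu_j}.$$

Split $\nu=(\nu',\nu'')$ after an index $j_0$ with $\sum_{j>j_0}b_j\le a_-/6$. On the support of $\nu$, choose
$$\rho_j=\rho:=1+\frac{a_-}{6\|b\|_{\ell^1}}\quad(j\le j_0),\qquad\rho_j=2+\frac{a_-\nu_j}{6b_j|\nu''|_1}\quad(j>j_0).$$
Using $k!\le k^k\le e^kk!$, we obtain
$$\omega_\nu^R|c_\nu|\le C\rho^{-|\nu'|_1/2}\,\frac{|\nu''|_1!}{\nu''!}\prod_{j>j_0}(C_Rb_j)^{\nu_j},$$
where $C_R$ does not depend on $j_0$. By [3, Theorem 7.2], the sequence $\big(\frac{|\nu|_1!}{\nu!}\alpha^\nu\big)_\nu$ lies in $\ell^p$ whenever $\alpha\in\ell^p$ and $\|\alpha\|_{\ell^1}<1$. Enlarging $j_0$ therefore proves (13).

**Step 2: Polynomial surrogate.** Fix $R\ge2K+3$. For a large integer $m$, define
$$\mathcal I=\{\nu:\omega_\nu^R|c_\nu|\ge m^{-1/p}\},\qquad G_m=\sum_{\nu\in\mathcal I}c_\nu P_\nu,\qquad\varepsilon=m^{-(1/p-1/2)}.$$
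By (13), applied with $R$ and with $2R$,
$$|\mathcal I|\le Cm,\qquad\max_{\nu\in\mathcal I}\omega_\nu\le Cm^{1/(pR)},\qquad\sum_{\nu\notin\mathcal I}\omega_\nu^{2R}|c_\nu|^2\le C\varepsilon^2.\tag{14}$$

Markov's inequality for polynomials gives $\|P_\nu(\cdot,z)\|_{C^i}\le C\omega_\nu^{2i+1}$ for $i\le K+1$. By (13), $\sup_z\|(G-G_m)(\cdot,z)\|_{C^{K+1}}\to0$ as $m\to\infty$.

Next, group the omitted terms by $\alpha=\nu_J$. Orthogonality in $z$, the Cauchy–Schwarz inequality and $\sum_{\alpha\in\mathbb N_0^J}\omega_\alpha^{-2}<\infty$ give
$$\mathbb E\|(G-G_m)(\cdot,z)\|_{C^1}\le C\sum_\alpha\omega_\alpha^3\Big(\sum_{\nu\notin\mathcal I,\ \nu_J=\alpha}|c_\nu|^2\Big)^{1/2}\le C\Big(\sum_{\nu\notin\mathcal I}\omega_\nu^8|c_\nu|^2\Big)^{1/2}\le C\varepsilon .$$

**Step 3: Noise inflation.** Put $\Gamma'=\Gamma+\varepsilon^2I$. Then $\gamma_{\Gamma'}(\delta-G_m)$ is the mean of $\gamma_\Gamma(\delta-G_m-\varepsilon\xi)$ over a standard Gaussian vector $\xi$. For large $m$, Lemma 5.2 applies with $g_1=G_m(\cdot,z)+\varepsilon\xi$ and $\gamma=\gamma_\Gamma(\delta-\cdot)$. Averaging over $z$ and $\xi$ gives
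$$\big|\mathbb E\,\zeta\gamma_{\Gamma'}(\delta-G_m)-\mathbb E\,\zeta\gamma_\Gamma(\delta-G)\big|\le C\varepsilon\tag{15}$$
for all $\delta$, all $\Gamma\in\mathcal S$ and all test functions $\zeta$ in the definition of $d_W$.

**Step 4: Emulation.** Each $P_\nu$ is a product of at most $\log_2\omega_\nu$ nonconstant univariate factors. After scaling to supremum norm one, each factor is a combination of at most $\omega_\nu$ Chebyshev polynomials with coefficients bounded by $2$. By Lemma 4.1 and (14), for any fixed $A>0$ the polynomial $G_m$ is emulated with uniform error $m^{-A}$ at size
$$C_A\,m^{1+1/(pR)}\log^3m .\tag{16}$$

Clip $\delta$ to $[-m,m]^K$, and consider
$$\rho^*=\exp\Big(-\frac{(\delta-G_m)^\top\operatorname{adj}(\Gamma')\,(\delta-G_m)}{2\det\Gamma'}\Big)=\det(2\pi\Gamma')^{1/2}\,\gamma_{\Gamma'}(\delta-G_m).$$
Given $G_m$, this requires a fixed number of products, one reciprocal and one exponential. Since $\det\Gamma'\ge\varepsilon^{2K}$, all arguments and all error amplification factors are bounded by powers of $m$. One ReLU keeps the computed exponent nonpositive.

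For $A$ large, Lemma 4.1 therefore gives a network that approximates $\rho^*$ with error $\varepsilon^{K+1}$, at an additional cost $O(\log^2m)$. Let $\rho_N$ be the maximum of this network and $\varepsilon^{K+1}$. It is positive, and its size is bounded as in (16).

**Step 5: Error.** Let $|\delta|_\infty\le m$, and put $\widetilde\rho=\det(2\pi\Gamma')^{-1/2}\rho_N$. Then $|\widetilde\rho-\gamma_{\Gamma'}(\delta-G_m)|\le C\varepsilon$. So (15) holds with $\widetilde\rho$ in place of $\gamma_{\Gamma'}(\delta-G_m)$. Taking $\zeta=1$ shows that $\widetilde Z=\mathbb E\widetilde\rho$ satisfies $|\widetilde Z-Z|\le C\varepsilon$. Now
$$Z\Big(\int\zeta\,\mathrm d\nu_N^{\delta,\Gamma}-\int\zeta\,\mathrm d\mu^{\delta,\Gamma}\Big)=(Z-\widetilde Z)\int\zeta\,\mathrm d\nu_N^{\delta,\Gamma}+\mathbb E\,\zeta\widetilde\rho-\mathbb E\,\zeta\gamma_\Gamma(\delta-G).$$
Hence $Z\,d_W\le C\varepsilon$. For $|\delta|_\infty>m$, the same bound follows from (6) and $d_W\le2$. Using (6) once more,
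$$\int Z\,d_W\,\mathrm d\delta\le C\int\min\{\varepsilon,e^{-|\delta|^2/8}\}\,\mathrm d\delta\le C\varepsilon\log^{K/2}(1/\varepsilon).$$

Choose $R$ so large that $s(1+1/(pR))<1/p-1/2$. For large $N$, let $m$ be the largest integer for which the size bound is at most $N$. Both claims follow. For the finitely many remaining $N$, take $\rho_N=1$. □
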